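# Which distributions admit Flow Matching with Lipschitz guarantees?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error bounds for Flow Matching grow exponentially in the time integral of the Lipschitz constant of the vector field. Several classes of targets are known to keep this integral bounded as the terminal noise vanishes. We determine all such targets: they are exactly the densities $ge^{-U}$, where $U$ is strongly convex with bounded Hessian and $g$ is bounded below and lies in the Besov space $B^0_{\infty,1}$. When $g$ is replaced by an evenly spread doubling measure, we find the exact order of the integral from the masses of neighbouring balls. We also characterize, for arbitrary targets, the weaker one-sided Lipschitz control in its locally uniform form. It holds exactly when the support is convex and carries, in its relative interior, a positive density that is locally in $B^0_{\infty,1}$. As a consequence, we identify the targets whose vector field can be approximated by Lipschitz controlled networks.

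## 1 Introduction

A flow-based generative model turns Gaussian noise $Z$ into an approximate sample from a target $\mathbb P^*$ on $\mathbb R^d$ by solving
$$\frac{d}{dt}\psi_t(x)=v_t(\psi_t(x)),\qquad \psi_0(x)=x,\qquad t\in[0,1].$$
Flow Matching (Lipman et al., 2023) prescribes an interpolation $X_t$ between noise and data and fits its velocity field $v$ by least squares. For a fitted field $\tilde v$ with flow $\tilde\psi$, Grönwall's lemma gives
$$\mathsf W_1\big(\mathbb P^{\psi_1(Z)},\mathbb P^{\tilde\psi_1(Z)}\big)\le e^{\int_0^1\operatorname{Lip}(\tilde v_t)\,dt}\,\mathcal E(\tilde v)^{1/2},\qquad \mathcal E(\tilde v):=\int_0^1\mathbb E|\tilde v_t(X_t)-v_t(X_t)|^2dt, \tag{1}$$
see Albergo and Vanden-Eijnden (2023) and Benton et al. (2024). The Lipschitz constant may be replaced by its one-sided version. Since $\tilde v$ has to approximate $v$, the usefulness of (1) depends on $\int_0^1\Gamma_t\,dt$, where $\Gamma_t=\operatorname{Lip}(v_t)$.

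Kunkel (2025) bounded $\Gamma_t$ from both sides through the covariance of a reweighted target. She controlled the integral for smooth strongly log-concave densities and for $C^2$ perturbations of a Gaussian, and showed that it diverges for the uniform distribution. Her paper asks which further targets have a controlled field, and whether Lipschitz controlled networks can approximate a field that is not controlled.

We answer the first question completely, and the second for approximation in the Flow Matching loss. The target is an arbitrary probability measure.

- **Bounded integral.** Theorem 3.1 gives a necessary and sufficient condition. It also shows that the density agrees with the exponential of the negative Cramér transform up to an explicit factor, which is sharp in every dimension.
- **Growing integral.** Theorem 3.2 sorts all targets into three cases. In two of them the Grönwall factor is at least of the order of the inverse terminal noise. In the third, the regularity assumption of Benton et al. (2024) is equivalent to a doubling property, and under it we find the exact order of the integral.
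- **One-sided control.** Theorem 4.1 characterizes its locally uniform form. Theorem 4.2 shows that the uniform form forces the target to have a positive continuous density on a convex set. Curved manifolds, gaps in the support, and interior jumps or zeros of the density are therefore excluded.

The converse statements have to recover the target from its Gaussian smoothings, that is, to run the heat flow backwards. Two observations make this possible. First, a Legendre transform of the smoothed log-density changes, at each fixed point, at a rate given by the trace of the Hessian that governs $\Gamma_t$. Second, a one-sided Hessian bound prevents a slope from being averaged away when the noise increases. This gives a contraction from one noise level to the next.

**Further related work.** Sufficient conditions for integrable Hessian bounds go back to the transport map of Kim and Milman (2012). They include semi-log-concave measures with bounded support (Mikulincer and Shenfeld, 2023) and log-Lipschitz perturbations (Fathi et al., 2024; Brigati and Pedrotti, 2024). Stéphanovitch (2025, 2026) obtains one-sided control for Hölder perturbations of strongly log-concave measures with convex support. Gao and Jiao (2026) use one-sided control to prove nearly minimax rates on the cube, and show that a fixed two-sided bound is impossible there. The negative results we know concern particular targets or families, and we know of no earlier characterization.

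One-sided control is a form of the multiscale Bakry–Émery criterion of Bauerschmidt and Bodineau (2021), so Section 4 is also a converse to that form of the criterion. Several of our tools are known in other fields. The Legendre transform in Lemma 7.2 is the effective action of Wetterich (1993), and its evolution is his flow equation. Covariance bounds for exponential tilts were used by Eldan and Shamir (2022). Mass ratios of neighbouring sets were studied by Carleson (1967) and related to heat and Poisson extensions by Fefferman et al. (1991) and Doubtsov and Nicolau (2002).

**Outline.** Section 2 separates the roles of the schedule and the target. Section 3 treats the Lipschitz constant and Section 4 its one-sided version. Section 5 draws consequences for estimation and Section 6 lists what remains open. Proofs are in Section 7, with helper results in Appendix A.

### 1.1 Some notations

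We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\preceq$ for the Loewner order and $B(x,r)$ for an open ball. Throughout, $Z\sim\mathcal N(0,I)$, $\varphi_\tau$ is the density of $\mathcal N(0,\tau I)$, and $H_\tau\nu=\varphi_\tau*\nu$. Constants $c,C>0$ may change from line to line and do not depend on the noise level. The symbol $\asymp$ means equality up to such constants.

A function $U\in C^2(\mathbb R^d)$ is a *regular potential* if $cI\preceq\nabla^2U\preceq CI$. A bounded function $g$ belongs to $B^0_{\infty,1}$ if
$$[g]:=\int_0^1\|\nabla H_\tau g\|_\infty\,\frac{d\tau}{\sqrt\tau}<\infty .$$
This is a thermic description of the usual Besov space (Triebel, 1992). Since $\|\nabla^2H_{2\tau}g\|_\infty\le C\tau^{-1/2}\|\nabla H_\tau g\|_\infty$, the functions $H_\tau g$ then converge uniformly as $\tau\to0$, and we use the continuous version of $g$. We write $g\in B^0_{\infty,1,\mathrm{loc}}(\Omega)$ if $\chi g\in B^0_{\infty,1}$ for all $\chi\in C_c^\infty(\Omega)$.

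A measure $\nu$ is *evenly spread* if $0<\inf_x\nu(B(x,R))\le\sup_x\nu(B(x,R))<\infty$ for some $R$. It is *doubling* if $\nu(B(x,2r))\le C\nu(B(x,r))$ for all $x$ and $r$. We set
$$\alpha_\nu(r):=\sup_{|x-y|\le r}\log\frac{\nu(B(x,r))}{\nu(B(y,r))}.$$

## 2 The Flow Matching vector field and the Grönwall exponent

Let $Y\sim\mathbb P^*$ be independent of $Z$ and let $X_t=\mu_tY+\sigma_tZ$. The schedule is continuously differentiable, $\mu_t$ increases strictly from $0$ to $1$, and $\sigma_t$ decreases strictly from $1$ to $\sigma_{\min}\in[0,1)$. The *linear schedule* is $\mu_t=t$, $\sigma_t=1-(1-\sigma_{\min})t$.

Put $q_\tau=H_\tau\mathbb P^*$ and $V_\tau=-\log q_\tau$. The *posterior* at $(x,\tau)$ is the law of $Y$ given $Y+\sqrt\tau Z=x$. We denote its mean by $m_\tau(x)$ and its covariance by $\tau\Sigma_\tau(x)$. Differentiating under the integral gives
$$m_\tau(x)=x-\tau\nabla V_\tau(x),\qquad \Sigma_\tau=D_xm_\tau=I-\tau\nabla^2V_\tau,\qquad \partial_\tau V_\tau=\tfrac12\Delta V_\tau-\tfrac12|\nabla V_\tau|^2. \tag{2}$$
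With $\tau_t=\sigma_t^2/\mu_t^2$, the Flow Matching vector field is
$$v_t(x)=\frac{\sigma_t'}{\sigma_t}x+\Big(\mu_t'-\frac{\sigma_t'}{\sigma_t}\mu_t\Big)m_{\tau_t}(x/\mu_t),\qquad 0<t<1 .$$
Its Lipschitz constant is $\Gamma_t=\sup_x\|D_xv_t\|$ and its one-sided Lipschitz constant is $\Gamma_t^+=\sup_x\lambda_{\max}(D_xv_t)_+$. Define
$$\Lambda(\sigma):=\frac12\int_{\sigma^2}^\infty\sup_x\Big\|\frac{I}{1+\tau}-\nabla^2V_\tau(x)\Big\|\,d\tau,\qquad
\Lambda^+(\sigma):=\frac12\int_{\sigma^2}^\infty\sup_x\lambda_{\max}\Big(\frac{I}{1+\tau}-\nabla^2V_\tau(x)\Big)_+d\tau,$$
and abbreviate $\Lambda=\Lambda(0)$ and $\Lambda^+=\Lambda^+(0)$.

**Lemma 2.1.** *Let $\rho_t=(\mu_t^2+\sigma_t^2)^{1/2}$. Then $\int_0^1\Gamma_t\,dt$ and $\Lambda(\sigma_{\min})$ are both infinite or differ by at most $\int_0^1|\rho_t'/\rho_t|\,dt$. The same holds for $\Gamma_t^+$ and $\Lambda^+(\sigma_{\min})$.*

The error term does not involve the target. It is at most $2$ for the linear schedule, and of order $\log\log(1/\sigma_{\min})$ for the schedule $\mu_t=t$, $\sigma_t=\sigma_{\min}^t$ of Kunkel (2025). For the linear schedule, the Grönwall factor of $v$ is thus bounded uniformly in $\sigma_{\min}$ if and only if $\Lambda<\infty$.

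## 3 Lipschitz constant of the vector field

Let $L(\theta)=\log\mathbb Ee^{\langle\theta,Y\rangle}$, and let $U^*(y)=\sup_\theta\{\langle\theta,y\rangle-L(\theta)\}$ be the Cramér transform of the target. If $L$ is finite everywhere, define the tilts $\mathbb P_\theta(dz)=e^{\langle\theta,z\rangle-L(\theta)}\mathbb P^*(dz)$ and
$$\kappa_+:=\sup_\theta\lambda_{\max}(\operatorname{Cov}\mathbb P_\theta),\qquad\kappa_-:=\inf_\theta\lambda_{\min}(\operatorname{Cov}\mathbb P_\theta).$$
Otherwise put $\kappa_+=\infty$.

**Theorem 3.1.** *For every probability measure $\mathbb P^*$ on $\mathbb R^d$ the following are equivalent.*

*(i) $\Lambda<\infty$.*

*(ii) $\mathbb P^*$ has a density $ge^{-U}$, where $U$ is a regular potential, $g\in B^0_{\infty,1}$ and $\inf g>0$.*

*(iii) $\Lambda^+<\infty$ and $\kappa_->0$.*

*In this case one can take $U=U^*$, and then*
$$e^{-2\Lambda}I\preceq\nabla^2U^*\preceq e^{2\Lambda}I,\qquad e^{-d\Lambda}\le(2\pi)^{d/2}g\le e^{d\Lambda}. \tag{3}$$

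Each bound in (3) is attained by a Gaussian $\mathcal N(0,s^2I)$, for which $\Lambda=|\log s|$.

Both classes of Kunkel (2025) have the form (ii). Up to a bounded factor, their global shape is therefore the only possible one. Their smoothness is far from necessary. For instance, $g(x)=2+\sum_jc_j\cos\langle\xi_j,x\rangle$ is admissible whenever $\sum_j|c_j|\le1$, for arbitrary frequencies $\xi_j$, because each cosine has $[\,\cdot\,]\le\sqrt{2\pi}$.

A slowly growing Grönwall factor can still yield a rate of convergence, so the growth of $\Lambda(\sigma)$ matters too. Following Benton et al. (2024), we call $\mathbb P^*$ *$\lambda$-regular* if $\Sigma_\tau(x)\preceq\lambda I$ for all $x$ and $\tau$.

**Theorem 3.2.** *Every probability measure $\mathbb P^*$ falls into exactly one of the following cases.*

*(a) $\kappa_+=\infty$. Then $\Lambda^+(\sigma)=\infty$ for every $\sigma$.*

*(b) $\kappa_+<\infty$ and $\kappa_-=0$. Then $\Lambda(\sigma)\ge\log(1/\sigma)$ for every $\sigma>0$.*

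*(c) $\mathbb P^*=e^{-U}\nu$ with a regular potential $U$ and an evenly spread measure $\nu$.*

*In case (c), $\mathbb P^*$ is $\lambda$-regular for some $\lambda$ if and only if $\nu$ is doubling. If so, then uniformly in $\sigma\in(0,1]$,*
$$1+\Lambda^+(\sigma)\;\asymp\;1+\Lambda(\sigma)\;\asymp\;1+\int_\sigma^1\alpha_\nu(r)\,\frac{dr}{r}. \tag{4}$$

Case (b) contains every target with bounded support, since $\nabla L$ is then bounded. This extends the uniform example of Kunkel (2025). Formula (4) says that each dyadic scale contributes the largest logarithmic mass ratio of two neighbouring balls. It also says that, for these targets, passing to the one-sided constant does not change the order of the exponent.

**Example 3.3.** Let $p^*\propto ge^{-|x|^2/2}$. If $g=1+\mathbf 1_{x_1>0}$, then $\alpha_\nu$ is a positive constant, so both Grönwall factors grow polynomially in $1/\sigma_{\min}$. If $g=2+\operatorname{sign}(x_1)/\log(e+1/|x_1|)$, then $\alpha_\nu(r)\asymp1/\log(e+1/r)$ for $r\le 1$, so both factors are unbounded but polylogarithmic.

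## 4 One-sided Lipschitz constant

One-sided control is useful in case (b), which includes bounded and lower dimensional supports. Assume that $\mathbb P^*$ is not a point mass. Let $\Omega$ be the relative interior of the convex hull of its support, and let $k$ be the dimension of $\Omega$. Densities and function spaces in this section refer to the affine hull of $\Omega$.

The posterior mean $m_\tau$ maps $\mathbb R^d$ onto $\Omega$. For compact $S\subset\Omega$, put
$$a_S(\tau):=\sup\big\{(\lambda_{\max}(\Sigma_\tau(x))-1)_+:m_\tau(x)\in S\big\},\qquad \Lambda_S^+:=\frac12\int_0^1a_S(\tau)\frac{d\tau}{\tau}\le\Lambda^+ .$$
Up to a bounded term, $\Lambda_S^+$ is the one-sided exponent at noise levels $\tau\le1$, restricted to states whose denoised value lies in $S$. At every noise level, these states exhaust $\mathbb R^d$ as $S$ grows.

**Theorem 4.1.** *The following are equivalent.*

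*(i) $\Lambda_S^+<\infty$ for every compact $S\subset\Omega$.*

*(ii) The restriction of $\mathbb P^*$ to $\Omega$ has an everywhere positive density $p^*\in B^0_{\infty,1,\mathrm{loc}}(\Omega)$.*

One-sided control thus permits no more interior roughness than two-sided control. Uniform control has further consequences.

**Theorem 4.2.** *(a) If $\Lambda^+<\infty$, then $\mathbb P^*(\Omega)=1$, the density is as in Theorem 4.1(ii), and on $\Omega$*
$$p^*\ge(2\pi)^{-k/2}e^{-k\Lambda^+}e^{-U^*},\qquad\nabla^2U^*\succeq e^{-2\Lambda^+}I .$$

*(b) If the support is not convex, some $y\in\Omega$ has distance $\delta>0$ from it. Then $U^*(y)<\infty$ and*
$$\Lambda^+(\sigma)\ge\frac1k\Big(\frac{\delta^2}{2\sigma^2}-U^*(y)\Big)-\frac12\log(1+\sigma^{-2}).$$

If the support lies in a ball of radius $R$, then (2) gives $\Lambda^+(\sigma)\le R^2/(2\sigma^2)$. Every bounded non-convex support therefore has exponent of exact order $\sigma^{-2}$. In particular, the convexity of the support in Stéphanovitch (2026) is necessary. Integrable one-sided control has also been assumed for targets on closed manifolds, see the discussion in Gao and Jiao (2026, Section 1.2). By (b), it cannot hold there uniformly in space.

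One might expect $\Lambda^+<\infty$ to force a bounded perturbation of a log-concave density, in analogy with Theorem 3.1. This fails at the boundary.

**Example 4.3.** Let $d=1$ and $p^*(z)\propto\mathbf 1_{z>0}\,e^{-z^2/2}\log\log(e^e+1/z)$. Then $\Lambda^+<\infty$, although $p^*$ is unbounded.

## 5 Consequences for estimation

The bound (1) involves the Lipschitz constant of the fitted field. One could hope to constrain the network and still fit an uncontrolled $v$ in mean square. The next result rules this out.

**Corollary 5.1.** *Let $\mathbb P^*$ have a finite second moment and use the linear schedule. The following are equivalent.*

*(i) $\mathbb P^*$ is of the form in Theorem 3.1(ii).*

*(ii) There are $\sigma_{\min}^{(n)}\to0$ and vector fields $\tilde v^n$ with $\sup_n\int_0^1\operatorname{Lip}(\tilde v^n_t)\,dt<\infty$ and $\mathcal E(\tilde v^n)\to0$.*

*(iii) Statement (ii) holds with ReLU networks $\tilde v^n$.*

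*If (ii) holds with nonnegative one-sided Lipschitz constants instead, then $\Lambda^+<\infty$, so Theorem 4.2(a) applies.*

Lipschitz control restricts the shape of the target severely, but it does not make estimation easier.

**Corollary 5.2.** *Let $d\ge3$. There is $M_0=M_0(d)$ such that, for $M\ge M_0$, the minimax $\mathsf W_1$ risk from $n$ observations is of order $n^{-1/d}$, both over $\{\Lambda\le M\}$ and over $\{\Lambda^+\le M\}$.*

## 6 Limitations and outlook

We have characterized two-sided control, locally uniform one-sided control, and uniform one-sided control when $\kappa_->0$. When $\kappa_-=0$, we have only necessary conditions for uniform one-sided control. Example 4.3 shows that the missing boundary condition is not a comparison with a log-concave density. The constants in (4) depend on the dimension, on $U$ and on $\nu$, and we give no such formula for non-doubling measures.

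Our results concern the Grönwall factor, not the actual sampling error. They do not say that Flow Matching fails for the excluded targets. They say that, for these targets, no argument based on (1) can combine a vanishing loss with a bounded stability factor.

## 7 Proofs

### 7.1 Proofs of Section 2

*Proof of Lemma 2.1.* We have $\tau_t'/(2\tau_t)=\sigma_t'/\sigma_t-\mu_t'/\mu_t$ and $\rho_t^2=\mu_t^2(1+\tau_t)$. Hence (2) gives
$$D_xv_t(x)=\frac{\mu_t'}{\mu_t}I+\frac{\tau_t'}2\nabla^2V_{\tau_t}(x/\mu_t)=\frac{\rho_t'}{\rho_t}I+\frac{|\tau_t'|}{2}\Big(\frac I{1+\tau_t}-\nabla^2V_{\tau_t}(x/\mu_t)\Big).$$
Take the supremum over $x$ and substitute $\tau=\tau_t$, which decreases from $\infty$ to $\sigma_{\min}^2$. ∎

### 7.2 Proofs of Section 3

*Preparations.* The first two lemmas recover the global shape of the target.

**Lemma 7.1.** *For $\sigma\ge0$ we have $\Lambda^+(\sigma)\ge\frac12\log\frac{\sigma^2+\kappa_+}{\sigma^2+1}$. If $\kappa_+<\infty$, then also $\Lambda(\sigma)\ge\frac12\log\frac{\sigma^2+1}{\sigma^2+\kappa_-}$.*

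*Proof.* The tilt of $q_\tau$ by $\theta$ has potential $V_\tau-\langle\theta,\cdot\rangle$ and covariance $\operatorname{Cov}\mathbb P_\theta+\tau I$.

Suppose $\nabla^2V_\tau\succeq cI$ with $c>0$. Then $L$ is finite, and the inequality of Brascamp and Lieb (1976) bounds this covariance above by $I/c$. Suppose instead that $\kappa_+<\infty$ and $\nabla^2V_\tau\preceq cI$. The Fisher information matrix of the tilt is its average of $\nabla^2V_\tau$, so the Cramér–Rao inequality bounds the covariance below by $I/c$. Consequently, for all $\tau$,
$$\inf_x\lambda_{\min}(\nabla^2V_\tau)\le\frac1{\tau+\kappa_+},\qquad\sup_x\lambda_{\max}(\nabla^2V_\tau)\ge\frac1{\tau+\kappa_-}.$$
Insert these bounds into the definitions and integrate. ∎

**Lemma 7.2.** *Let $\Omega$ have dimension $d$. Then $m_\tau:\mathbb R^d\to\Omega$ is a diffeomorphism. For $y\in\Omega$ define*
$$W_\tau(y):=\max_x\Big\{V_\tau(x)-\frac{|x-y|^2}{2\tau}\Big\}.$$
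*The maximum is attained at $x=m_\tau^{-1}(y)$, and with this $x$,*
$$\nabla W_\tau(y)=\nabla V_\tau(x),\qquad\nabla^2W_\tau(y)\succeq-\frac I\tau,\qquad\partial_\tau W_\tau(y)=\frac12\Delta V_\tau(x)=\frac{d-\operatorname{tr}\Sigma_\tau(x)}{2\tau}. \tag{5}$$
*Moreover $U^*(y)<\infty$, and for $\sigma>0$,*
$$-d\Lambda(\sigma)\le W_{\sigma^2}(y)-U^*(y)-\frac d2\log\big(2\pi(1+\sigma^2)\big)\le d\Lambda^+(\sigma). \tag{6}$$

*Proof.* Let $L_\tau(\theta)=\log\mathbb E\exp(\langle\theta,Y\rangle-|Y|^2/2\tau)$. This is the everywhere finite cumulant function of a minimal exponential family, so $\nabla L_\tau$ is a diffeomorphism onto $\Omega$ (Barndorff-Nielsen, 1978, Theorem 9.2). The first claim follows from $m_\tau(x)=\nabla L_\tau(x/\tau)$.

The function being maximized is strictly concave and has gradient $(y-m_\tau(x))/\tau$. Its maximizer is smooth in $(y,\tau)$ by the implicit function theorem. Differentiating gives
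$$\nabla W_\tau(y)=\frac{x-y}\tau=\nabla V_\tau(x),\qquad\nabla^2W_\tau(y)=\frac{\Sigma_\tau(x)^{-1}-I}\tau,\qquad\partial_\tau W_\tau(y)=\partial_\tau V_\tau(x)+\tfrac12|\nabla V_\tau(x)|^2 .$$
Together with (2), this proves (5).

Expanding the squares shows that
$$W_\tau(y)=\frac d2\log(2\pi\tau)-\frac{|y|^2}{2\tau}+\max_\theta\{\langle\theta,y\rangle-L_\tau(\theta)\}.$$
As $\tau\to\infty$, the functions in braces decrease to $\langle\theta,y\rangle-L(\theta)$. They are continuous and have compact superlevel sets, so their maxima decrease to $U^*(y)$. The middle term of (6) therefore tends to $0$ as $\sigma\to\infty$. By (5), its derivative in $\tau=\sigma^2$ is $\frac12\operatorname{tr}(\nabla^2V_\tau(x)-I/(1+\tau))$. Integrating from $\sigma^2$ to $\infty$ gives (6). ∎

The next lemma converts a one-sided Hessian bound into a gradient bound.

**Lemma 7.3.** *Let $K=248\sqrt d$ and $a_0=1/(8K)$. Let $s\in[1,31]$, $a\in[0,a_0]$, $\varepsilon\in[0,\frac12]$, $G\ge0$, $t=K(1+G)$ and $R\in(t,\infty]$. Let $u=e^{-F}$ and $H_su=e^{-\tilde F}$ be positive $C^2$ functions. Assume that $|\nabla F|\le G$ and $\nabla^2F\succeq-aI$ on $B(x,R)$. Assume also that*
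$$\mathbb P(\sqrt s|Z|\ge R)\le\varepsilon,\qquad H_s(u\mathbf 1_{B(x,R)^c})\le\varepsilon H_su\ \text{ on }\overline B(x,t).$$
*Then, with $C=C(d)$,*
$$|\nabla F(x)|\le\sup_{B(x,t)}|\nabla\tilde F|+\frac G4+C(a+\varepsilon).$$

*Proof.* Write $\nabla F(x)=\gamma e$ with $|e|=1$ and $0\le\gamma\le G$. For $|w|<R$ we have $F(x+w)\ge F(x)+\gamma\langle e,w\rangle-a|w|^2/2$. Take $w=te+\sqrt sZ$ and use $|w|^2\le2t^2+2s|Z|^2$. Since $as\le1/8$, the Cauchy–Schwarz inequality gives
$$(1-\varepsilon)H_su(x+te)\le u(x)e^{-\gamma t+at^2}\,\mathbb Ee^{-\gamma\sqrt s\langle e,Z\rangle+as|Z|^2}\le u(x)e^{-\gamma t+at^2+s\gamma^2+2das}.$$
On the other hand, Jensen's inequality conditional on $\sqrt s|Z|<R$ gives
$$H_su(x)\ge(1-\varepsilon)\,u(x)\,e^{-G\sqrt{sd}}. \tag{7}$$
Taking logarithms and subtracting,
$$\frac{\tilde F(x+te)-\tilde F(x)}t\ge\gamma-at-\frac{sG^2+G\sqrt{sd}}{t}-\frac{2das+4\varepsilon}t .$$
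Finally, $at\le aK+G/8$, and $sG^2+G\sqrt{sd}\le31\sqrt d\,G(1+G)=tG/8$. ∎

Now let $\mathbb P^*=e^{-U}\nu$ with a regular potential $U$. Put
$$Q_y(z)=U(z)-U(y)-\langle\nabla U(y),z-y\rangle\asymp|z-y|^2.$$
The map $y\mapsto x=y+\tau\nabla U(y)$ is a bijection of $\mathbb R^d$, and the posterior at $(x,\tau)$ is proportional to
$$\exp\Big(-\frac{|z-y|^2}{2\tau}-Q_y(z)\Big)\,\nu(dz). \tag{8}$$
With $F_\tau=-\log H_\tau\nu$, define
$$a(\tau)=\tau\sup_y\lambda_{\max}(-\nabla^2F_\tau)_+,\qquad b(\tau)=\sqrt\tau\sup_y|\nabla F_\tau|,\qquad\ell(\tau)=\tau\sup_y\|\nabla^2F_\tau\| .$$
The next three lemmas are proved in Appendix A.

**Lemma 7.4.** *Let $\nu$ be evenly spread.*

*(a) We have $0<\kappa_-\le\kappa_+<\infty$. For each $T>0$, the second moment of the posterior (8) about $y$ is bounded uniformly in $y$ and $\tau\ge T$. In particular $\Lambda(1)<\infty$.*

*(b) If $\nu$ is doubling, then $a,b,\ell$ are bounded, and $\|\nabla^2V_\tau(x)-\nabla^2F_\tau(y)\|\le C$ for $\tau\le1$ and $x=y+\tau\nabla U(y)$.*

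**Lemma 7.5.** *If $\nu$ is doubling, then $\alpha_\nu$ is bounded and, for some $\eta>0$,*
$$\ell(2\tau)\le Cb(\tau),\qquad b(2\tau)\le C\int_0^\infty\alpha_\nu(r)e^{-r^2/4\tau}\frac{dr}{\sqrt\tau},\qquad\alpha_\nu(r)\le Cb(r^2)+C\int_0^{r^2}b(\tau)\Big(\frac{\sqrt\tau}r\Big)^\eta\frac{d\tau}\tau .$$

**Lemma 7.6.** *Let $\mathbb P^*$ be arbitrary.*

*(a) If $\Lambda^+<\infty$, then $\Sigma_\tau\preceq2I$ on $\mathbb R^d$ for all small $\tau$.*

*(b) Suppose $\Sigma_\tau\preceq\lambda I$ on $\mathbb R^d$ for all $\tau\le T$. Then for every $x$ and $\tau\le T$ there is $x'$ with*
$$|\nabla V_\tau(x)-\nabla V_T(x')|\le C\tau^{-1/2},\qquad|m_\tau(x)-m_T(x')|\le C\sqrt T,$$
*where $C=C(d,\lambda)$.*

*Proof of Theorem 3.2.* **The three cases.** The bounds in (a) and (b) follow from Lemma 7.1. By Lemma 7.4(a), case (c) excludes the other two.

It remains to consider $0<\kappa_-\le\kappa_+<\infty$. Then $\nabla L$ is onto, so $\Omega=\mathbb R^d$, and $\kappa_+^{-1}I\preceq\nabla^2U^*\preceq\kappa_-^{-1}I$. Take $U=U^*$ and $\nu=e^{U^*}\mathbb P^*$. For $\theta=\nabla U^*(y)$, the tilt $\mathbb P_\theta$ has mean $y$ and equals $e^{-Q_y}\nu$. With $R^2=2d\kappa_+$, Chebyshev's inequality gives $\frac12\le\mathbb P_\theta(B(y,R))\le1$. Since $0\le Q_y\le R^2/(2\kappa_-)$ on this ball, $\nu$ is evenly spread.

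**Doubling and $\lambda$-regularity.** If $\nu$ is doubling, then $\mathbb P^*$ is $\lambda$-regular by Lemma 7.4. For the converse we use only that $\Sigma_\tau\preceq\lambda I$ for all $\tau\le T$, for some $T\le1$.

By Lemma 7.4(a) and (2), $|\nabla V_T(x')-\nabla U(m_T(x'))|\le C$ for all $x'$. Let $x=y+\tau\nabla U(y)$ and $m=m_\tau(x)$. Lemma 7.6(b) yields $|\nabla V_\tau(x)-\nabla U(m)|\le C\tau^{-1/2}$, which by (2) reads
$$\big|y-m+\tau(\nabla U(y)-\nabla U(m))\big|\le C\sqrt\tau .$$
Since $\nabla U$ is monotone, $|y-m|\le C\sqrt\tau$. The posterior (8) therefore has second moment about $y$ at most $C_1\tau$, for some $C_1\ge1$.

Let $N(\tau)$ be the total mass of (8), with $y$ fixed. The moment bound says that $\tau N'(\tau)/N(\tau)\le C_1/2$. Together with Markov's inequality it also gives
$$c\,\nu(B(y,\sqrt\tau))\le N(\tau)\le2\,\nu\big(B(y,\sqrt{2C_1\tau})\big).$$
Hence, for $4r^2\le T$,
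$$\nu(B(y,2r))\le CN(4r^2)\le CN\big(r^2/(2C_1)\big)\le C\nu(B(y,r)).$$
By chaining, balls of radius $\sqrt T/2$ at bounded distance have comparable mass. Even spreading then gives $\nu(B(y,r))\asymp r^d$ for $r\ge\sqrt T/2$, so $\nu$ is doubling.

**The order of growth.** Let $\nu$ be doubling and write $I_f(\sigma)=\int_{\sigma^2}^1f(\tau)\,d\tau/\tau$. By Lemma 7.4,
$$\Lambda(\sigma)=\tfrac12I_\ell(\sigma)+O(1),\qquad\Lambda^+(\sigma)=\tfrac12I_a(\sigma)+O(1).$$
If $a(\tau)\le a_0$, apply Lemma 7.3 to $u=(H_\tau\nu)(\sqrt\tau\,\cdot)$ with $s=3$, $R=\infty$, $\varepsilon=0$ and $G=b(\tau)$. This gives $b(\tau)\le\frac12b(4\tau)+\frac14b(\tau)+Ca(\tau)$, that is,
$$b(\tau)\le\tfrac23\,b(4\tau)+Ca(\tau).$$
If $a(\tau)>a_0$, the same inequality holds because $b$ is bounded. Integrating and absorbing the first term on the right gives $I_b\le C(1+I_a)$. Since $a\le\ell$ and $\ell(2\tau)\le Cb(\tau)$, we obtain
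$$1+\Lambda^+(\sigma)\asymp1+\Lambda(\sigma)\asymp1+I_b(\sigma). \tag{9}$$

Finally, integrate the last two inequalities of Lemma 7.5 over the scales between $\sigma$ and $1$. Their kernels decay at least exponentially in $|\log(r/\sqrt\tau)|$. As $b$ and $\alpha_\nu$ are bounded, scales outside $[\sigma,1]$ contribute $O(1)$. Thus $1+I_b(\sigma)\asymp1+\int_\sigma^1\alpha_\nu(r)\,dr/r$. ∎

*Proof of Theorem 3.1.* If $g$ lies between two positive constants, then $\nu=g\,dx$ is evenly spread and doubling, and $b(\tau)\asymp\sqrt\tau\|\nabla H_\tau g\|_\infty$. By (9),
$$1+\Lambda\asymp1+[g], \tag{10}$$
with constants depending only on $d$ and on the bounds for $g$ and $\nabla^2U$. In particular, (ii) implies (i).

Assume (i). Lemma 7.1 gives $e^{-2\Lambda}\le\kappa_-\le\kappa_+\le e^{2\Lambda}$. This proves (iii) and the first part of (3), and shows that $\Omega=\mathbb R^d$. By the definition of $W_\tau$,
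$$V_\tau(x)=\min_y\Big\{W_\tau(y)+\frac{|x-y|^2}{2\tau}\Big\},$$
with the minimum at $y=m_\tau(x)$. Hence (6) implies
$$\Big|V_\tau(x)-\min_y\Big\{U^*(y)+\frac{|x-y|^2}{2\tau}\Big\}-\frac d2\log\big(2\pi(1+\tau)\big)\Big|\le d\Lambda .$$
As $\tau\to0$, this minimum converges to $U^*(x)$ locally uniformly, and $e^{-V_\tau}dx$ converges weakly to $\mathbb P^*$. So $\mathbb P^*=ge^{-U^*}dx$ with $g$ as in (3). By (10), $[g]<\infty$, which proves (ii).

Assume (iii). Lemma 7.1 gives $\kappa_+<\infty$, so we are in case (c) of Theorem 3.2. By Lemma 7.6(a) and the second step of the preceding proof, $\nu$ is doubling. Now (9) gives (i). ∎

### 7.3 Proofs of Section 4

In coordinates adapted to the affine hull of the support, $\Sigma_\tau$ is block diagonal and its normal block vanishes. That block contributes to neither $\Lambda^+$ nor $a_S$. We may therefore assume $k=d$.

*Proof of Theorem 4.1.* Assume (i). Fix a ball $S=\overline B(y_0,4\delta)\subset\Omega$.

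**Step 1: rough bounds.** By (5), $-da_S(\tau)/(2\tau)\le\partial_\tau W_\tau\le d/(2\tau)$ on $S$. Integrating from $\tau$ to $1$ gives
$$-C-\tfrac d2\log(1/\tau)\le W_\tau\le C\quad\text{on }S.$$
Since $V_\tau\le W_\tau$, we obtain
$$q_\tau\ge c\quad\text{on }S,\ \text{ for all }\tau\le1. \tag{11}$$
Let $\tau$ be small and $h=\sqrt{\tau\log(1/\tau)}$. From $y\in\overline B(y_0,3\delta)$, take a step of length $h$ in the direction of $\nabla W_\tau(y)$. As $\nabla^2W_\tau\succeq-I/\tau$,
$$h|\nabla W_\tau(y)|\le\operatorname{osc}_SW_\tau+\frac{h^2}{2\tau}\le C\log(1/\tau).$$
So $m_\tau^{-1}(y)=y+\tau\nabla W_\tau(y)$ lies within $Ch\le\delta$ of $y$. For $x\in\overline B(y_0,2\delta)$, Brouwer's theorem gives a fixed point of $y\mapsto x-\tau\nabla W_\tau(y)$ in $\overline B(y_0,3\delta)$. This fixed point is $m_\tau(x)$. Hence, on $\overline B(y_0,2\delta)$,
$$m_\tau\in S,\qquad\tau\nabla^2V_\tau\succeq-a_S(\tau)I,\qquad\sqrt\tau|\nabla V_\tau|\le C\sqrt{\log(1/\tau)}. \tag{12}$$

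**Step 2: summable gradients.** By (i) we can choose $\tau_j\in[16^{-j},2\cdot16^{-j}]$ such that $a_j=a_S(\tau_j)$ is summable. Note that $\tau_{j-1}/\tau_j\in[8,32]$. Put
$$\omega(x)=(\delta-|x-y_0|)_+,\qquad b_j=\max_x\ \omega(x)\sqrt{\tau_j}\,|\nabla V_{\tau_j}(x)| .$$
Let $j$ be large and let $x$ attain the maximum. If $\omega(x)\le\tau_j^{1/5}$, then $b_j\le\tau_j^{1/6}$ by (12).

Otherwise $\omega\ge\omega(x)/1.1$ on $B(x,\tau_j^{1/4})$. We apply Lemma 7.3 to $u=q_{\tau_j}(\sqrt{\tau_j}\,\cdot)$ at the point $x/\sqrt{\tau_j}$, with
$$s=\frac{\tau_{j-1}}{\tau_j}-1,\qquad R=\tau_j^{-1/4},\qquad G=\frac{1.1\,b_j}{\omega(x)},\qquad a=a_j,\qquad\varepsilon=\tau_j .$$
By (12), $G\le C\sqrt{\log(1/\tau_j)}$, so $t\le R/2$. The tail conditions follow from $u\le\tau_j^{-d/2}$, from (11), and from $\mathbb P(\sqrt s|Z|\ge R/2)\le C\exp(-c\tau_j^{-1/2})$. Multiplying the conclusion by $\omega(x)$ gives
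$$b_j\le\frac{1.1}{\sqrt8}\,b_{j-1}+\frac{1.1}4\,b_j+C(a_j+\tau_j).$$
In both cases $b_j\le\frac23b_{j-1}+C(a_j+\tau_j^{1/6})$. Therefore $\sum_jb_j<\infty$.

**Step 3: the density.** On $B(y_0,\delta/2)$ we have $\sqrt{\tau_j}|\nabla V_{\tau_j}|\le2b_j/\delta$. For large $j$, the argument for (7) gives $q_{\tau_{j-1}}\ge(1-\tau_j)e^{-Cb_j}q_{\tau_j}$ on $B(y_0,\delta/4)$. Iterating shows that $q_{\tau_j}\le C$ there. With (11) and weak convergence, $\mathbb P^*$ has a density $p^*$ between two positive constants on this ball.

For $\tau\in[\tau_j,\tau_{j-1}]$ we have $\nabla q_\tau=H_{\tau-\tau_j}\nabla q_{\tau_j}$. Moreover $|\nabla q_{\tau_j}|\le Cb_j\tau_j^{-1/2}$ on $B(y_0,\delta/4)$, and $|\nabla q_{\tau_j}|\le C\tau_j^{-(d+1)/2}$ everywhere. Thus $|\nabla q_\tau|\le Cb_j\tau_j^{-1/2}+C$ on $B(y_0,\delta/8)$, and
$$\int_0^1\sup_{B(y_0,\delta/8)}|\nabla q_\tau|\,\frac{d\tau}{\sqrt\tau}<\infty. \tag{13}$$
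Since $y_0$ was arbitrary, $p^*$ is defined and locally bounded on $\Omega$. For $\chi\in C_c^\infty(\Omega)$,
$$\nabla H_\tau(\chi p^*)(x)-\chi(x)\nabla q_\tau(x)=\int(\chi(z)-\chi(x))\nabla\varphi_\tau(x-z)\,\mathbb P^*(dz).$$
On a small neighbourhood of $\operatorname{supp}\chi$, the right side is at most $Cq_{2\tau}(x)\le C$. Outside that neighbourhood it is bounded by Gaussian decay. Covering $\operatorname{supp}\chi$ by finitely many balls as in (13) gives $[\chi p^*]<\infty$. This proves (ii).

**The converse.** Assume (ii). Let $S'\subset\Omega$ be a closed $\delta$-neighbourhood of the compact set $S$. Let $f=\chi p^*$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near $S'$. On $S'$ and for $\tau\le 1$, we have $q_\tau\ge c$, and $q_\tau-H_\tau f$ has bounded first and second derivatives. Also $\|\nabla H_\tau f\|_\infty\le C\tau^{-1/2}$. Hence, on $S'$,
$$|m_\tau(x)-x|\le C\sqrt\tau,\qquad\|\nabla^2V_\tau(x)\|\le C\big(1+\tau^{-1/2}\|\nabla H_{\tau/2}f\|_\infty\big).$$
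By the first bound and Brouwer's theorem, $m_\tau^{-1}(S)\subset S'$ for small $\tau$. The second bound then shows that $a_S(\tau)/\tau$ is integrable at $0$. Away from $0$ it is bounded by continuity. ∎

*Proof of Theorem 4.2.* For (b), note that a closed support containing $\Omega$ would be convex. So some $y\in\Omega$ has distance $\delta>0$ from the support. Then $W_\tau(y)\ge V_\tau(y)\ge\delta^2/(2\tau)+\frac d2\log(2\pi\tau)$, and the claim follows from (6).

For (a), Theorem 4.1 gives the density on $\Omega$. Its lower bound follows from $q_\tau\ge e^{-W_\tau}$ and (6) as $\tau\to0$. The bound on $\nabla^2U^*$ follows from $\kappa_+\le e^{2\Lambda^+}$ in Lemma 7.1. It remains to prove $\mathbb P^*(\partial\Omega)=0$.

Fix $\overline B(y_0,\delta)\subset\Omega$ and $M>1$. By Lemma 7.6, we can choose $T\le 1$ so small that $\Sigma_\tau\preceq2I$ for $\tau\le T$ and the bound $C\sqrt T$ in part (b) of that lemma is at most $\delta$. The maps $m_\tau$, $\tau\le T$, are $2$-Lipschitz. By (12) and continuity in $\tau$, they are uniformly bounded on $B(y_0,M)$.

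Let $x\in B(y_0,M)$, let $x'$ be as in Lemma 7.6(b), and put $y'=m_T(x')$. The point $z=y_0+y'-m_\tau(x)$ lies in $\overline B(y_0,\delta)$. By (5) and $W_T\ge V_T\ge\frac d2\log(2\pi T)$,
$$\langle\nabla V_T(x'),y_0-m_\tau(x)\rangle=\langle\nabla W_T(y'),z-y'\rangle\le W_T(z)-W_T(y')+\frac{|z-y'|^2}{2T}\le C .$$
It follows that
$$\langle\nabla V_\tau(x),y_0-x\rangle=\langle\nabla V_\tau(x),y_0-m_\tau(x)\rangle-\tau|\nabla V_\tau(x)|^2\le C\tau^{-1/2}.$$
Fix $N>1/\delta$. For $N\sqrt\tau\le\frac12$, let $\Phi(x)=y_0+(1-N\sqrt\tau)(x-y_0)$. Integrating the last bound along rays gives $q_\tau(\Phi(x))\ge e^{-CN}q_\tau(x)$ on $B(y_0,M)$.

Let $A=\partial\Omega\cap B(y_0,M-1)$ and let $A_\tau$ be its $\sqrt\tau$-neighbourhood. A change of variables gives
$$\mathbb P\big(Y+\sqrt\tau Z\in\Phi(A_\tau)\big)\ge2^{-d}e^{-CN}\,\mathbb P(|Z|<1)\,\mathbb P^*(A).$$
By convexity, points of $\Phi(A_\tau)$ lie in $\Omega$, at distance between $(\delta N-1)\sqrt\tau$ and $(MN+1)\sqrt\tau$ from $\partial\Omega$. The left side is therefore at most
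$$\mathbb P(|Z|\ge\delta N-1)+\mathbb P^*\big(\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)\le(M+\delta)N\sqrt\tau\}\big).$$
The second term vanishes as $\tau\to0$. Hence $\mathbb P^*(A)\le Ce^{CN}\mathbb P(|Z|\ge\delta N-1)$ with $C$ independent of $N$. Let $N\to\infty$ and then $M\to\infty$. ∎

*Proof of Example 4.3.* Write $p^*\propto\mathbf 1_{z>0}e^{-z^2/2+f(z)}$ and $h^2=\tau/(1+\tau)$. The posterior law of $Y/h$ is proportional to $e^{f(hw)}\pi_\xi(dw)$, where $\pi_\xi$ is $\mathcal N(\xi,1)$ conditioned on $(0,\infty)$ and $\xi=hx/\tau$. Denote its variance by $s_{h,\xi}$. By (2),
$$\Lambda^+=\int_0^1\sup_\xi(s_{h,\xi}-1)_+\frac{dh}h .$$

Let $w_0\ge\xi$ be the mean of $\pi_\xi$. We use three elementary facts about truncated normal laws, uniformly in $\xi$.

- The variance is at most $1-e^{-\xi_+^2}/(2\pi)$. For $\xi\ge0$ it equals $1-J(J+\xi)$, where $J\ge\varphi_1(\xi)$ is the inverse Mills ratio. For $\xi<0$ it is at most $w_0^2\le2/\pi$ by log-concavity.
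- The variable $|w-w_0|/\min(1,w_0)$ has exponential tails.
- The density of $w/w_0$ on $(0,\frac12)$ is at most $Ce^{-c\xi_+^2}$.

The last two facts give $\|\log(w/w_0)\|_{L^{10}(\pi_\xi)}\le C/(1+\xi_+)$.

Put $l_h=\log(e^e+h^{-1/2})$ and $\beta_h=1/(l_h\log l_h)$. Then $|zf'(z)|\le1/e$ for all $z>0$, and $|zf'(z)|\le\beta_h$ for $z\le\sqrt h$. So $D(w)=f(hw)-f(hw_0)$ satisfies
$$|D|\le e^{-1}|\log(w/w_0)|,\qquad|D|\le\beta_h|\log(w/w_0)|+\sqrt h\,|w-w_0| .$$
Since $5/2<e$, the first bound gives $\|e^{|D|}\|_{L^{5/2}(\pi_\xi)}\le C$. The second bound and Hölder's inequality then give $\|e^D-1\|_{L^2(\pi_\xi)}\le C(\beta_h/(1+\xi_+)+\sqrt h)$. Also $\int e^Dd\pi_\xi\ge c$ by Jensen's inequality. Therefore
$$s_{h,\xi}\le\frac{\int(w-w_0)^2e^Dd\pi_\xi}{\int e^Dd\pi_\xi}\le1-\frac{e^{-\xi_+^2}}{2\pi}+\frac{C\beta_h}{1+\xi_+}+C\sqrt h .$$
The two middle terms have a positive sum only if $e^{-\xi_+^2}\le C\beta_h$. Hence
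$$\sup_\xi(s_{h,\xi}-1)_+\le\frac{C\beta_h}{\sqrt{\log(1/\beta_h)}}+C\sqrt h\le\frac C{l_h(\log l_h)^{3/2}}+C\sqrt h,$$
which is integrable against $dh/h$. ∎

### 7.4 Proofs of Section 5

*Proof of Corollary 5.1.* Clearly (iii) implies (ii). Assume (ii), and let $v^0$ be the field for $\sigma_{\min}=0$. On compact subsets of $(0,1)\times\mathbb R^d$, the true fields converge uniformly to $v^0$ and the densities of $X_t$ are uniformly bounded below. Along a subsequence, $\tilde v^n\to v^0$ almost everywhere. Hence $\operatorname{Lip}(v_t^0)\le\liminf_n\operatorname{Lip}(\tilde v_t^n)$ for almost every $t$. Fatou's lemma, Lemma 2.1 and Theorem 3.1 give (i). The same argument with one-sided constants gives $\Lambda^+<\infty$.

Assume (i) and fix $\sigma_{\min}>0$. The field $v$ is smooth on $[0,1]\times\mathbb R^d$ because $L$ is finite. It has at most linear growth by Lemma 7.4(a). Interpolate it affinely on a fine regular triangulation of $[0,1]\times[-R,R]^d$, and compose with the projection onto this box. The result is continuous and piecewise affine, hence a ReLU network (Arora et al., 2018, Theorem 2.1). For a fine mesh, its Lipschitz constant at time $t$ is at most $\Gamma_t+1$, so the integral is at most $\Lambda+3$. Its loss tends to $0$ as the mesh is refined and $R\to\infty$. This proves (iii). ∎

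*Proof of Corollary 5.2.* If $\Lambda^+\le M$, then $\nabla^2L\preceq e^{2M}I$ by Lemma 7.1. So $Y-\mathbb EY$ is uniformly sub-Gaussian, and the empirical measure has risk $O(n^{-1/d})$ by Fournier and Guillin (2015, Theorem 1).

For the lower bound we use the usual single-scale perturbations, as in Niles-Weed and Berthet (2022). Let $h=1/\lceil n^{1/d}\rceil$ and $0\ne\Psi\in C_c^\infty((0,1)^d)$, with $\psi=\partial_1\Psi$ satisfying $|\psi|\le\frac12\min_{[0,1]^d}\varphi_1$. For signs $\epsilon_z$ indexed by $z\in h\mathbb Z^d\cap[0,1)^d$, put
$$p_\epsilon(x)=\varphi_1(x)+\sum_z\epsilon_z\,\psi\big((x-z)/h\big).$$
Then $g=p_\epsilon/\varphi_1\in[\frac12,\frac32]$ and $\|\nabla g\|_\infty\le C/h$. Also $g-1=h(\partial_1G_1+G_2)$ with uniformly bounded $G_1,G_2$. Hence $\|\nabla H_\tau g\|_\infty\le C\min(1/h,h/\tau)$ for $\tau\le1$, so $[g]\le C$. By (10), all $p_\epsilon$ satisfy $\Lambda\le M_0(d)$.

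Testing with a fixed multiple of $h\sum_z(\epsilon_z-\epsilon_z')\psi((x-z)/h)$ shows that $\mathsf W_1(p_\epsilon,p_{\epsilon'})$ is at least $ch^{d+1}$ times the Hamming distance. For neighbouring sign vectors, the $\chi^2$ divergence of the $n$-fold products is at most $(1+Ch^d)^n-1\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $ch$. ∎

## A Additional proofs of Section 7 and helper results

*Proof of Lemma 7.4.* (a) For $\tau\in[T,\infty]$, the weight in (8) lies between $e^{-C|z-y|^2}$ and $e^{-c|z-y|^2}$. Even spreading bounds the total mass from below and the second moment from above. By (2), $\|\nabla^2V_\tau-I/(1+\tau)\|\le C\tau^{-2}$ for $\tau\ge1$, so $\Lambda(1)<\infty$.

For $\tau=\infty$, the measure (8) is proportional to the tilt with $\theta=\nabla U(y)$. Hence $\kappa_+<\infty$. For every unit vector $e$, this tilt gives mass at least $c$ to both $B(y,R)$ and $B(y+3Re,R)$, with $R$ from the definition of even spreading. Hence $\kappa_->0$.

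(b) Doubling gives $\nu(B(y,tr))\le Ct^C\nu(B(y,r))$ for $t\ge1$. Consequently
$$H_\tau\nu(y)\asymp\tau^{-d/2}\nu(B(y,\sqrt\tau)). \tag{14}$$
For the same reason, each moment of $\xi=(z-y)/\sqrt\tau$ under $\pi\propto e^{-|z-y|^2/2\tau}\nu(dz)$ is bounded uniformly in $y$ and $\tau$. The mean of $\xi$ is $-\sqrt\tau\nabla F_\tau(y)$ and its covariance is $I-\tau\nabla^2F_\tau(y)$. So $a,b,\ell$ are bounded.

The posterior (8) is $\pi$ reweighted by $e^{-Q_y}$. We have $0\le1-e^{-Q_y}\le C\tau|\xi|^2$, and $\int e^{-Q_y}d\pi\ge c$ for $\tau\le1$. The reweighting thus changes the first two moments of $\xi$ by $O(\tau)$. The new covariance is $I-\tau\nabla^2V_\tau(x)$, which proves the claim. ∎

*Proof of Lemma 7.5.* The function $\alpha_\nu$ is bounded because $B(x,r)\subset B(y,2r)$ when $|x-y|\le r$. Write $u_\tau=H_\tau\nu$. By (14), $u_\tau\asymp u_{2\tau}\asymp u_{3\tau}$.

*First inequality.* We have $|\nabla u_\tau|\le b(\tau)\tau^{-1/2}u_\tau$ and $|\nabla\varphi_\tau|\le C\tau^{-1/2}\varphi_{2\tau}$. Convolving $\nabla u_\tau$ with $\varphi_\tau$ and with $\nabla\varphi_\tau$ gives
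$$|\nabla u_{2\tau}|\le b(\tau)\tau^{-1/2}u_{2\tau},\qquad\|\nabla^2u_{2\tau}\|\le Cb(\tau)\tau^{-1}u_{3\tau}.$$
Hence $\ell(2\tau)\le C(b(\tau)+b(\tau)^2)\le Cb(\tau)$.

*Second inequality.* Let $A(\tau)$ be the integral on its right side. We have
$$u_\tau(x)=(2\pi\tau)^{-d/2}\int_0^\infty\nu(B(x,r))\,\frac r\tau\,e^{-r^2/2\tau}dr .$$
Joining $x$ to $y$ by steps of length at most $r$ gives
$$|\nu(B(x,r))-\nu(B(y,r))|\le\Big(1+\frac{|x-y|}r\Big)\alpha_\nu(r)\,\nu\big(B(x,r+|x-y|)\big).$$
By doubling and (14), $|u_\tau(y)-u_\tau(x)|\le C(1+|x-y|/\sqrt\tau)^CA(\tau)u_\tau(x)$. Insert this into $\nabla u_{2\tau}(x)=\int\nabla\varphi_\tau(x-y)(u_\tau(y)-u_\tau(x))\,dy$.

*Third inequality.* Let $B=B(x,r)$. A doubling measure on $\mathbb R^d$ has annular decay (Buckley, 1999): there is $\eta>0$ such that
$$\nu(\{z:\operatorname{dist}(z,\partial B)\le\varepsilon r\})\le C\varepsilon^\eta\nu(B),\qquad0<\varepsilon\le1.$$
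In particular $\nu(\partial B)=0$. Using doubling for distances larger than $r$, we obtain for $\tau\le r^2$
$$\int_{\partial B}u_\tau\le C\tau^{-1/2}\int e^{-\operatorname{dist}(z,\partial B)^2/4\tau}\nu(dz)\le C\tau^{-1/2}\Big(\frac{\sqrt\tau}r\Big)^\eta\nu(B).$$
By the heat equation, $|\partial_\tau\int_Bu_\tau|\le\frac12b(\tau)\tau^{-1/2}\int_{\partial B}u_\tau$. Therefore
$$\Big|\nu(B)-\int_Bu_{r^2}\Big|\le C\nu(B)\int_0^{r^2}b(\tau)\Big(\frac{\sqrt\tau}r\Big)^\eta\frac{d\tau}\tau .$$
Moving the centre of $B$ by at most $r$ changes $\log\int_Bu_{r^2}$ by at most $b(r^2)$. The two ball masses and the two integrals are all comparable by (14), so the claim follows. ∎

*Proof of Lemma 7.6.* (a) Since $\Lambda^+<\infty$, for every small $\tau$ there is $\tau'\in[\tau/2,\tau)$ with $\nabla^2V_{\tau'}\succeq-\beta I$, where $\beta=1/(4\tau')$. Put $s=\tau-\tau'\le\tau'$, and apply (2) to $q_\tau=H_sq_{\tau'}$. By the Brascamp–Lieb inequality, the corresponding posterior covariance is at most $(1/s-\beta)^{-1}I$. Hence
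$$\nabla^2V_\tau\succeq-\frac{\beta}{1-s\beta}I\succeq-\frac{2}{3\tau}I,$$
which gives $\Sigma_\tau\preceq2I$.

(b) Every exponential tilt of a posterior at noise level $s\le T$ is again a posterior at that level. Its log-Laplace transform thus has Hessian at most $\lambda sI$. It is therefore sub-Gaussian, and its third absolute central moment is at most $Cs^{3/2}$. Differentiating (2) gives, with the expectation taken under the posterior,
$$|\nabla\Delta V_s|=s^{-3}\big|\mathbb E\big[(Y-m_s)|Y-m_s|^2\big]\big|\le Cs^{-3/2}.$$
The field $\nabla V_s$ is Lipschitz uniformly for $s\in[\tau,T]$. Solve $\dot x_s=\nabla V_s(x_s)$ with $x_\tau=x$. By (2),
$$\frac d{ds}\nabla V_s(x_s)=\frac12\nabla\Delta V_s(x_s),\qquad\frac d{ds}m_s(x_s)=-\frac s2\nabla\Delta V_s(x_s).$$
Integrate both identities from $\tau$ to $T$ and take $x'=x_T$. ∎
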